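# Affine EKF under Switching Sensors: Cross-Ratio Obstructions and Recency-Ordered Observability Maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract**—The affine extended Kalman filter (Aff-EKF) avoids spurious observability by using an atlas of error coordinates in which the unobservable subspace is constant. When the set of active sensors or visible features changes, each time window has its own unobservable subspace. This paper asks whether one atlas can protect all windows. We consider invertible systems with $K$ sensors and invariant unobservable subspaces of constant dimensions. The filters use exact Jacobians, select their linearization from the sensor schedule, and must work for every tuning. On a connected state space, one linearization suffices exactly when the tuple of the sensors' unobservable subspaces has the same linear type at all states. This holds for two sensors, holds for three under one more rank condition, and can fail for four. It also fails for simultaneous localization and mapping (SLAM) with $K\ge5$ point features in general position on a horizontal plane. In contrast, switching the atlas according to the order in which the sensors were last active always works. This uses at most $K!$ atlases, and some systems need at least $K!/(2\cdot3^{K-2})$. For the plane-constrained SLAM problem, the least number is exactly $\lceil\frac K4\lceil\frac{K-1}3\rceil\rceil$ for every $K\ge4$ outside $\{7,9,10,19\}$.

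## I. Introduction

An extended Kalman filter (EKF) changes its linearization point at every update. Directions that the measurements cannot reveal may then become observable in the filter's model, which makes the filter overconfident [2], [3].

Song, Zhao and Huang [1] showed that, under suitable conditions, this is avoided exactly when the unobservable subspace is constant in the error coordinates. Their Aff-EKF finds such coordinates by row operations. One of their applications is SLAM with point features on a horizontal plane, for which they suggest that an invariant EKF (I-EKF) might not exist.

That theory treats one observation function and hence one subspace. A robot, however, sees different features at different times. While it sees a single ground feature, its tilt about that feature is unobservable. While it sees two, its rotation about the line joining them is unobservable. A filter should not learn these quantities during such periods, even though they are observable over the whole trajectory. This leads to our question:

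*Can one atlas maintain observability on every time window of every sensor schedule? If not, how many are needed?*

A single subspace of fixed dimension can always be made constant. Several subspaces may have invariants, such as a cross-ratio, that no row operation changes. These invariants decide the question. Under the assumptions of Sec. III, and for the filters defined there, the contributions are as follows.

- We give a sufficient and necessary condition for one linearization to work on all schedules. Up to a rank condition, it always holds for three sensors. It can fail for four.
- We construct a recency-ordered Aff-EKF that works on all schedules without modifying any Jacobian. In the worst case, the $\log_2K!$ bits needed to specify its atlas are optimal up to $O(K)$ bits.
- For plane-constrained features in general position, we prove that one linearization suffices if and only if $K\le4$. We find the least number of linearizations for all but four values of $K$. For $K\ge5$, we also prove that no I-EKF with invariant observations exists.

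## II. Related Works

### A. Inconsistency Issue

Julier and Uhlmann [2] exhibited the overconfidence of EKF-SLAM, and Huang, Mourikis and Roumeliotis [3] related it to the rank of the observability matrix.

The work closest to our setting is by Huang and Roumeliotis [4]. They observed that an EKF can gain spurious information from each sensor even when the whole system is observable. They require the rows contributed by each sensor to keep a nullspace of the correct dimension, and they enforce this by altering the Jacobians. Theorem 1 determines when their requirement can be met with exact Jacobians, within the class of filters studied here.

### B. Consistent Estimators

Invariant and equivariant filters [5]–[7] obtain their error coordinates from a symmetry. The Aff-EKF [1] and the transformed EKF of Hao, Tian and He [8] construct them directly. Tian, He and Hao realign the unobservable subspace after an update [9] and extend the transformation method to equivariant filters [10]. The existence theorems in [8], [10] make one subspace constant. We show that they do not extend to several subspaces, and we give a replacement that covers all time windows.

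Our tools are classical. The contrast between three and four subspaces belongs to representation theory [11], [12], and the cross-ratio of four foliations to web geometry [13]. The nesting behind the recency order is that of least-recently-used storage [14]. The exact count uses Mills' theorem on covering designs [15].

## III. Preliminary Knowledge

### A. Systems with Switching Sensors

Let $\mathcal M$ be a manifold of dimension $m$. Consider the smooth system
$$X_{n+1}=f_{u_n}(X_n),\qquad z^j_n=h_j(X_n)\quad(j\in S_n),$$
where $S_n\subset[K]=\{1,\dots,K\}$ is the set of active sensors. In SLAM, each feature counts as a sensor. The sequence $(S_n)$ is the *schedule*, and $S[a,n]=S_a\cup\dots\cup S_n$.

As in [1], an atlas assigns to each $X$ a chart centered at $X$. We fix a standard atlas $\{\phi_X\}$, smooth in $X$, and use it to write all matrices. An *affine atlas* is $\{A_X\phi_X\}$ with each $A_X$ invertible. The state, input and sensor Jacobians are $F$, $G$ and $H_j$, and $H_S$ stacks the $H_j$ with $j\in S$.

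The following assumptions hold throughout.

**Assumption 1.** Each $f_u$ is a diffeomorphism of $\mathcal M$, and $H_j(X)\ne0$ for all $j$ and $X$.

**Assumption 2.** There are an integer $k\ge1$ and subspaces $N_j(X)$, smooth in $X$, such that $F(X,u)N_j(X)=N_j(f_u(X))$. Along every noise-free trajectory starting at $X$, the observability matrix of the first $k$ readings of sensor $j$ has nullspace $N_j(X)$.

**Assumption 3.** For each $S\subset[K]$, the dimension $d_S$ of $N_S(X)=\bigcap_{j\in S}N_j(X)$ is independent of $X$. Here $N_\emptyset=\mathbb R^m$.

In particular, $N_j\subset\operatorname{null}H_j$, with equality if $k=1$.

### B. Extended Kalman Filter on Manifolds

**Definition 1.** A *rule* is a pair $(r,L)$ with the following properties.

- For each $X$, the map $r_X$ is a diffeomorphism from an open neighborhood of $0\in\mathbb R^m$ onto an open neighborhood $\mathcal U_X$ of $X$, and $\phi_X(r_X(v))=v+o(\|v\|)$.
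- For $X'\in\mathcal U_X$, the *reset* $L(X,X')$ is an invertible matrix, and $L(X,X)=I$.

Write $X=X_{n|n-1}$, $P=P_{n|n-1}$ and $H=H_{S_n}(X)$. Given the innovation $y$ and the observation covariance $\Omega$, a rule performs the update
$$\begin{aligned}X_{n|n}&=r_X\big(PH^\top(HPH^\top+\Omega)^{-1}y\big),\\ P_{n|n}&=L_n\,(P^{-1}+H^\top\Omega^{-1}H)^{-1}L_n^\top,\qquad L_n=L(X,X_{n|n}).\end{aligned}\tag{1}$$
Nothing changes if $S_n=\emptyset$. Propagation is that of the standard EKF, with input covariance $\Sigma$.

The EKF on any atlas $\{\psi_X\}$ has this form. If $A_X$ is the Jacobian of $\psi_X\circ\phi_X^{-1}$ at $0$, then
$$r_X(v)=\psi_X^{-1}(A_Xv),\qquad L(X,X')=A_{X'}^{-1}A_X;\tag{2}$$
see [1, Sec. V-C] and [10, Alg. 2]. Rules therefore include all standard, affine and invariant EKFs. They also include resets that come from no atlas.

**Definition 2.** A *switched EKF* has a collection of rules and selects the rule at step $n$ as a function of the history $(S_0,\dots,S_n)$. A *run* is an execution with any schedule, inputs and initial estimate, any positive definite $P_{0|-1},\Sigma,\Omega$, and any measurements for which (1) is defined.

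### C. Observability Analysis

Let $\hat H_t=H_{S_t}(X_{t|t-1})$ and $\hat F_t=F(X_{t|t},u_t)$. Define
$$\hat\Phi_{a,a}=I,\qquad\hat\Phi_{t+1,a}=\hat F_tL_t\hat\Phi_{t,a}.$$
The filter's observability matrix $\hat O_{a,n}$ on the window $[a,n]$ has the block rows $\hat H_t\hat\Phi_{t,a}$, $a\le t\le n$. For the rule (2), it is the observability matrix of [1] multiplied on the right by an invertible matrix.

Along a true trajectory, the corresponding nullspace contains $N_{S[a,n]}(X_a)$. The two are equal if each sensor of $S[a,n]$ is active at $k$ consecutive steps of the window, and hence always if $k=1$.

**Definition 3.** A filter *maintains observability on all schedules* if, in every run,
$$\dim\operatorname{null}\hat O_{a,n}\ge d_{S[a,n]}\qquad\text{for all }a\le n.\tag{3}$$
Following [4], it satisfies the *per-source constraint* if, in every run and for all $j$ and $n$, the rows of $\hat O_{0,n}$ belonging to sensor $j$ have a nullspace of dimension at least $d_{\{j\}}$.

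## IV. Sufficient and Necessary Conditions for a Single Atlas

### A. Motivating Example

Consider the problem of [1, Sec. VI-B]. The robot has pose $(R,p)$, and the features are $p^j=(x_j,y_j,c)^\top$. The common height $c$ is either known or part of the state. The features are static, and
$$(R,p)\mapsto(RR^u,\;p+Rp^u),\qquad h_j(X)=R^\top(p^j-p).$$
We take $\mathcal M$ to be the open set on which the features are in *general position*, meaning that they are distinct and no three are collinear.

Let $\theta,\delta p,\delta p^j$ be the standard errors, with rotations perturbed as $\exp(\theta^\wedge)R$. If $c$ is known, set $\delta c=0$. Put $\rho=\delta p-\theta\times p$ and introduce the coordinates
$$\begin{aligned}g&=(\theta_z,\rho_x,\rho_y),\ \text{ together with }\delta c\text{ if }c\text{ is unknown},\\ \omega&=(\delta c-\rho_z,\ \theta_y,\ -\theta_x),\\ \varepsilon_j&=\text{the first two components of }\delta p^j-\rho-\theta\times p^j.\end{aligned}\tag{4}$$
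This is an invertible linear change of the error. Linearized noise-free propagation leaves $\theta$, $\rho$, the features and their errors unchanged. Thus $F=I$ in the coordinates (4).

Differentiating $h_j$ gives $\delta z^j=R^\top(\delta p^j-\rho-\theta\times p^j)$, that is,
$$R\,\delta z^j=\begin{bmatrix}\varepsilon_j\\ \ell_j\end{bmatrix},\qquad \ell_j=\tilde q_j^{\top}\omega,\qquad\tilde q_j=(1,x_j,y_j)^\top.\tag{5}$$
Hence Assumptions 1–3 hold with $k=1$, and
$$N_S=\{\varepsilon_j=0,\ \ell_j=0\ \text{ for all }j\in S\},\qquad d_S=m-2|S|-\min(|S|,3).\tag{6}$$

For $|S|\ge3$, the conditions $\ell_j=0$ reduce to $\omega=0$, so $N_S$ is constant in these coordinates. The subspace made constant in [1] is $\{\omega=0,\varepsilon=0\}$, which is $N_{[K]}$ for $K\ge3$. For $|S|=1,2$, the subspace $N_S$ depends on the feature positions. The issue is whether better coordinates remove this dependence as well.

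### B. Sufficient and Necessary Conditions

The first lemma shows what a reset must do. Its proof uses only corrections that the Kalman gain actually produces.

**Lemma 1.** Let a switched EKF use the rule $(r,L)$ after the history $(S_0,\dots,S_n)$, where $S_n\ne\emptyset$. For $X\in\mathcal M$, let
$$\mathcal D(X)=\{r_X(v):H_{S_n}(X)v\ne0\},$$
which is open and dense in $\mathcal U_X$. Suppose that one of the following holds:

(i) the filter maintains observability on all schedules, $S=S[a,n]$, and each sensor of $S$ is active at $k$ consecutive steps of $[a,n]$;

(ii) the filter satisfies the per-source constraint, $S=\{j\}$, and sensor $j$ is active at $k$ consecutive steps of $[0,n]$.

Then $L(X,X')N_S(X)=N_S(X')$ for all $X$ and all $X'\in\mathcal D(X)$.

*Proof.* See Appendix A. ∎

We say that $X$ and $X'$ have the same *linear type* if one invertible matrix maps $N_j(X)$ onto $N_j(X')$ for every $j$.

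**Theorem 1.** If $\mathcal M$ is connected, the following are equivalent.

(a) Some filter with a single rule maintains observability on all schedules.

(b) Some switched EKF, with any number of rules, satisfies the per-source constraint.

(c) All states have the same linear type.

(d) There is an affine atlas for which every $A_XN_j(X)$ is independent of $X$.

In this case, the Aff-EKF of the atlas in (d) has both properties in Definition 3. Near any given state, $A_X$ can be chosen smooth.

*Proof.* See Appendix B. ∎

Condition (c) holds whenever the annihilators of the $N_j$ form a direct sum. This is the situation for unconstrained point features. With few sensors, no such independence is needed.

**Theorem 2.** One Aff-EKF maintains observability on all schedules if $K\le2$, or if $K=3$ and $\dim(N_1+N_2+N_3)$ is constant.

*Proof.* See Appendix C. ∎

The number three is sharp. Take a static state in the region $0<y<x$ and the four sensors
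$$x,\qquad y,\qquad x+y,\qquad xy.\tag{7}$$
Their unobservable subspaces are four distinct lines in a plane, so all sums and intersections have constant dimension. Their cross-ratio, in a suitable order, is $x/y$. It varies with the state, so condition (c) fails.

## V. Recency-Ordered Affine EKF

### A. Theoretical Foundations

By Theorem 1, switching cannot help with the per-source constraint. Constraint (3) is different, because a reset needs to protect only the windows that have already begun.

**Lemma 2.** Suppose that in a run $L_tN_{S[a,t]}(X_{t|t-1})=N_{S[a,t]}(X_{t|t})$ for all $a\le t$. Then, for all $a\le n$,
$$\hat\Phi_{n,a}\operatorname{null}\hat O_{a,n}\supset N_{S[a,n]}(X_{n|n-1}),$$
with equality if $k=1$.

*Proof.* See Appendix D. ∎

At step $n$, the relevant sets are nested:
$$S[n,n]\subset S[n-1,n]\subset\dots\subset S[0,n].$$
Their unobservable subspaces are therefore nested too, and nested subspaces have no invariants other than their dimensions.

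### B. Affine EKF through Recency Ordering

For an ordering $\pi=(\pi_1,\dots,\pi_K)$ of the sensors, let $\pi[i]=\{\pi_1,\dots,\pi_i\}$. Choose a basis of $N_{\pi[K]}(X)$ and extend it successively to bases of $N_{\pi[K-1]}(X),\dots,N_{\pi[1]}(X)$ and $\mathbb R^m$. Let $A^\pi_X$ be the inverse of the resulting basis matrix. Then $A^\pi_XN_{\pi[i]}(X)$ is the span of the first $d_{\pi[i]}$ coordinate vectors. By Assumption 3, the basis can locally be chosen smooth in $X$.

**Algorithm 1: Recency-Ordered Aff-EKF**

Start with any ordering $\pi$. At step $n$:

1. Perform the propagation and update of the standard EKF.
2. Move the sensors of $S_n$ to the front of $\pi$, keeping the relative order of the others.
3. Set $L_n=(A^\pi_{X_{n|n}})^{-1}A^\pi_{X_{n|n-1}}$.
4. Replace the updated covariance $P$ by $L_nPL_n^\top$.

**Theorem 3.** Algorithm 1 maintains observability on all schedules. If $k=1$, its nullspace on every window has exactly the dimension of the true one.

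*Proof.* After step 2, every $S[a,n]$ is an initial segment of $\pi$. The reset in step 3 carries the subspace of each initial segment at $X_{n|n-1}$ onto the corresponding subspace at $X_{n|n}$. Lemma 2 applies. ∎

### C. Number of Atlases

Algorithm 1 uses at most $K!$ atlases. In general, at most an exponential factor can be saved.

**Theorem 4.** For each $K\ge4$, there is a system with a static state and $K$ polynomial sensors, satisfying Assumptions 1–3 with $k=1$, on which every switched EKF that maintains observability on all schedules has at least
$$\frac{K!}{2\cdot3^{K-2}}$$
rules.

*Proof.* See Appendix E. ∎

## VI. Application to SLAM with Plane-Constrained Features

We return to Sec. IV-A. All statements hold for both known and unknown height.

### A. The Cross-Ratio Obstruction

Write $[a\,b\,c]=\det(\tilde q_a,\tilde q_b,\tilde q_c)$ for feature indices $a,b,c$. For five distinct features $i,j_1,\dots,j_4$, let
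$$\chi(X)=\frac{[i\,j_1\,j_3]\,[i\,j_2\,j_4]}{[i\,j_1\,j_4]\,[i\,j_2\,j_3]}.\tag{8}$$
This is the cross-ratio of the four lines joining feature $i$ to the other four. It is a nonconstant rational function of the feature positions, so it is constant on no nonempty open set.

**Lemma 3.** If an invertible matrix maps $N_{\{i,j_s\}}(X)$ onto $N_{\{i,j_s\}}(X')$ for $s=1,\dots,4$, then $\chi(X)=\chi(X')$. In particular, this holds if it maps $N_j(X)$ onto $N_j(X')$ for each of the five features.

*Proof.* See Appendix F. ∎

Let $\nu(K)$ be the least number of rules in a switched EKF that maintains observability on all schedules for this problem. For $K\ge4$, let $C(K)$ be the least number of four-element subsets of $[K]$ such that every pair lies in one of them.

**Theorem 5.** For $K\le4$, we have $\nu(K)=1$. For $K\ge4$,
$$\left\lceil\frac K4\left\lceil\frac{K-1}3\right\rceil\right\rceil\le\nu(K)\le C(K),\tag{9}$$
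and the two bounds coincide unless $K\in\{7,9,10,19\}$. Moreover:

(i) the upper bound is attained with affine atlases that are smooth on all of $\mathcal M$;

(ii) the lower bound remains valid if the feature configuration is restricted to any nonempty open set;

(iii) for $K\ge5$, no filter that selects its rule from the currently visible set $S_n$ alone maintains observability on all schedules.

*Proof.* See Appendix G. ∎

For example, four features need one atlas, five need three, and forty need 130.

The obstruction cannot be reduced to a higher-order effect by a good choice of coordinates.

**Proposition 1.** Let $K\ge5$, let $\chi$ be formed from features $1,\dots,5$, and let $d\chi(X)v\ne0$. There is $\kappa>0$, depending only on $X$ and $v$, with the following property. For every rule with $L(X,\cdot)$ differentiable at $X$, the states $X_t=r_X(tv)$ satisfy
$$\max_{j\le5}\big\|H_j(X_t)L(X,X_t)\big|_{N_j(X)}\big\|\ge\kappa|t|+o(|t|).$$

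*Proof.* See Appendix H. ∎

### B. An Explicit Filter

Here only the first two entries $(i,j)$ of the recency order matter. Let $K\ge2$, let $e$ be the horizontal unit vector from feature $i$ to feature $j$, and let $e^\perp=(-e_y,e_x)$. In (4), replace $\omega=(\omega_0,\omega_1,\omega_2)$ by
$$w_1=\ell_i,\qquad w_2=e\cdot(\omega_1,\omega_2),\qquad w_3=e^\perp\cdot(\omega_1,\omega_2).\tag{10}$$
Then $\ell_j=w_1+\|p^j-p^i\|w_2$. By (6), the subspaces $N_{\{i\}}$, $N_{\{i,j\}}$ and all $N_S$ with $|S|\ge3$ are constant in these coordinates. The proof of Theorem 3 therefore applies when this atlas is used in Algorithm 1.

The coordinate $w_3=-(\theta_xe_x+\theta_ye_y)$ is, up to sign, the robot's rotation error about the line through the two features. Let $\tau(X)$ be the error vector with $g=0$, $\varepsilon=0$ and $w=(0,0,1)$. The next statement is an analogue of the information monotonicity in [5], for a direction that is only temporarily unobservable.

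**Proposition 2.** Run Algorithm 1 with (10). Suppose that, at each step of $[a,n]$, features $i$ and $j$ occupy the first two places of the order and no other feature is visible. Then the filter's variance of $w_3$ after step $n$ is at least
$$\big(\tau^\top P_{a|a-1}^{-1}\tau\big)^{-1},\qquad\tau=\tau(X_{a|a-1}),$$
whatever the number and accuracy of the measurements.

*Proof.* See Appendix I. ∎

**Computational Complexity.** The reset fixes every standard error vector supported on the horizontal feature coordinates. Thus $L_n-I$ has at most seven nonzero columns, and the covariance modification costs $O(K^2)$, as in [1].

## VII. Discussion

### A. Relation to Invariant and Equivariant Filters

The possibility raised in [1], that the plane-constrained problem has no I-EKF, is confirmed in the following sense.

**Corollary 1.** Let $K\ge5$ in the plane-constrained problem. No group acts transitively by diffeomorphisms on a nonempty open subset of the state space with every $h_j$ equivariant. In particular, no matrix Lie group structure on the state space puts all observations in the form $X^{-1}b_j$, or all in the form $Xb_j$, used in [6].

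*Proof.* Equivariance means that $h_j\circ\gamma=\sigma_{j,\gamma}\circ h_j$ for each group element $\gamma$, where $\sigma_{j,\gamma}$ is a diffeomorphism. Hence $d\gamma$ maps $\operatorname{null}H_j(X)$ onto $\operatorname{null}H_j(\gamma X)$ for every $j$. By transitivity and Lemma 3, $\chi$ is constant on a nonempty open set, which is false. The two invariant forms are equivariant under right and left translations, respectively. ∎

### B. Relation to First-Estimate Jacobians

Suppose that one filters in the coordinates (4) and freezes each $\tilde q_j$ in (5) at a first estimate, in the manner of [3]. All nullspaces are then constant, and (3) holds without switching. The price is the first-order Jacobian error analyzed in [1]. For $K\ge5$, Theorem 5 shows that a single rule cannot achieve the same with exact Jacobians. Algorithm 1 achieves it by remembering two feature indices.

### C. Limitations

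The lower bounds concern filters that must work for every tuning and that select their rules from the schedule. They do not cover resets that also inspect the covariance or past estimates.

Observability maintenance removes one source of overconfidence, but it does not by itself imply statistical consistency. We report no simulations and make no claim about the gain in accuracy. For $K=7,9,10,19$, we obtain only the bounds (9).

## VIII. Conclusion

Under switching sensors, a single affine atlas maintains observability exactly when the sensors' unobservable subspaces can be made constant together. Five coplanar features already prevent this. The subspaces that need protection at any one step are nested, however, so an atlas chosen by recency always suffices under our assumptions. For plane-constrained SLAM, the resulting filter keeps exact Jacobians and quadratic cost. Apart from four values of $K$, the least number of atlases is shown to be the covering number of pairs by quadruples.

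## Appendix A: Proof of Lemma 1

Fix $X$ and $X'=r_X(v)\in\mathcal D(X)$, and write $H=H_{S_n}(X)$. We first construct a run with the given history in which all innovations before step $n$ vanish, $X_{n|n-1}=X$ and $X_{n|n}=X'$.

Put $b=H^\top Hv$. Then $b^\top v=\|Hv\|^2>0$. The matrix
$$P^*=\frac{vv^\top}{b^\top v}+I-\frac{bb^\top}{b^\top b}$$
satisfies $P^*b=v$. It is positive definite, since a vector on which its quadratic form vanishes is both parallel to $b$ and orthogonal to $v$. If $P_{n|n-1}=P^*$, the innovation $y=(HP^*H^\top+\Omega)Hv$ produces the correction $v$.

Choose any inputs. By Assumption 1, there is an initial estimate whose noise-free trajectory reaches $X$ at step $n$. With zero innovations, the filter follows this trajectory and all earlier resets equal $I$. Take $\Sigma=\epsilon I$ and $\Omega=\epsilon^{-1}I$, and solve backwards from $P_{n|n-1}=P^*$:
$$P_{t|t}=\hat F_t^{-1}(P_{t+1|t}-\epsilon G_tG_t^\top)\hat F_t^{-\top},\qquad P_{t|t-1}^{-1}=P_{t|t}^{-1}-\epsilon\hat H_t^\top\hat H_t.$$
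These finitely many matrices are positive definite at $\epsilon=0$, and hence for small $\epsilon>0$. This gives the required initial covariance.

Extend the run by $k$ steps with active set $S$ and zero innovations. This does not change the rule used at step $n$.

In case (i), the rows of $\hat O_{a,n+k}$ up to step $n$ are those of a noise-free trajectory ending at $X$. By Assumption 2, they annihilate a vector $\xi$ exactly when $\hat\Phi_{n,a}\xi\in N_S(X)$. The later rows come from a noise-free trajectory leaving $X'$. They annihilate $\xi$ exactly when $L(X,X')\hat\Phi_{n,a}\xi\in N_S(X')$. Therefore
$$\dim\operatorname{null}\hat O_{a,n+k}=\dim\big(L(X,X')N_S(X)\cap N_S(X')\big).$$
By (3), this is at least $d_S$. Both subspaces on the right have dimension $d_S$, so they are equal.

In case (ii), apply the same argument to the rows of $\hat O_{0,n+k}$ belonging to sensor $j$. ∎

## Appendix B: Proof of Theorem 1

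*(a) or (b) implies (c).* Under (a), apply Lemma 1(i), for each $j$, to the history in which sensor $j$ alone is active for $k$ steps. All these histories use the same rule. Intersect the resulting $K$ open dense sets. Under (b), apply Lemma 1(ii) to the history in which all sensors are active for $k$ steps.

In either case, every $X$ has an open neighborhood $\mathcal U_X$ containing an open dense set $\mathcal D(X)$ of states with the same linear type as $X$. Let $Y\in\mathcal U_X$. The set $\mathcal D(Y)\cap\mathcal U_X$ is open and nonempty, so it meets $\mathcal D(X)$. Hence $Y$ has the same type as $X$. The type is locally constant, and therefore constant on $\mathcal M$.

*(c) implies (d).* Fix $X_0$, and let $A_X$ be an invertible matrix mapping every $N_j(X)$ onto $N_j(X_0)$.

For smoothness, note that $X\mapsto(N_1(X),\dots,N_K(X))$ is a smooth map into a product of Grassmannians, with image in one orbit of $GL_m(\mathbb R)$. Orbits of Lie group actions are initial submanifolds [16], so the map is smooth into that orbit. The projection from $GL_m(\mathbb R)$ onto the orbit has smooth local sections. Composing with one and inverting gives a smooth $A_X$ near any prescribed state.

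*(d) implies (a) and (b).* The reset (2) maps $N_j(X)$ onto $N_j(X')$ for every $j$. By Assumption 2,
$$\hat\Phi_{t,a}N_j(X_{a|a-1})=N_j(X_{t|t-1})\subset\operatorname{null}H_j(X_{t|t-1}).$$
Thus all rows of sensor $j$ annihilate $N_j(X_{a|a-1})$, and all rows of $\hat O_{a,n}$ annihilate $N_{S[a,n]}(X_{a|a-1})$. ∎

## Appendix C: Proof of Theorem 2

We use the classification of triples of subspaces [11], [12]. Every triple in a finite-dimensional space is a direct sum of pieces of the following kinds:

- for $I\subset\{1,2,3\}$, a one-dimensional space contained in the subspaces indexed by $I$, the others being zero;
- a plane with three distinct lines.

Let $m_I$ and $m_*$ be the multiplicities for $(N_1,N_2,N_3)$. For $\{i,j,l\}=\{1,2,3\}$,
$$m_{123}=d_{123},\qquad m_{ij}=d_{ij}-d_{123},\qquad m_i+m_*=d_i-m_{ij}-m_{il}-m_{123},$$
and
$$\dim(N_1+N_2+N_3)=\sum_i(m_i+m_*)+\sum_{i<j}m_{ij}+m_{123}-m_*.$$
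These equations determine $m_*$ and all $m_I$ with $I\neq\emptyset$. The total dimension then determines $m_\emptyset$. All multiplicities are therefore independent of $X$, which is condition (c).

For $K\le2$, complete the tuple with zero subspaces. The dimension of the sum is then constant by Assumption 3. Finally, the implications (c) ⇒ (d) ⇒ (a) do not use connectedness. ∎

## Appendix D: Proof of Lemma 2

Fix $a$ and put $Z_t=\hat\Phi_{t,a}\operatorname{null}\hat O_{a,t}$. Since the transition matrices are invertible,
$$Z_a=\operatorname{null}\hat H_a,\qquad Z_{t+1}=(\hat F_tL_tZ_t)\cap\operatorname{null}\hat H_{t+1}.$$
We have $\operatorname{null}\hat H_t\supset N_{S_t}(X_{t|t-1})$, which gives the claim for $t=a$. Suppose it holds at $t$. The hypothesis and Assumption 2 give
$$\hat F_tL_tZ_t\supset N_{S[a,t]}(X_{t+1|t}).$$
Intersecting with $\operatorname{null}\hat H_{t+1}$ gives $Z_{t+1}\supset N_{S[a,t+1]}(X_{t+1|t})$. If $k=1$, every inclusion is an equality. ∎

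## Appendix E: Proof of Theorem 4

For each four-element set $T\subset[K]$, give the state a block $(x_T,y_T)$ with $0<y_T<x_T$. The four sensors in $T$ report, one each, the four functions (7) of this block. Each sensor thus reports one number for each $T$ containing it. The dynamics is the identity.

The subspace $N_S$ is a direct sum over the blocks. Its part in block $T$ is the whole plane, a line or zero, according as $|S\cap T|$ is $0$, $1$ or at least $2$. Hence Assumptions 1–3 hold with $k=1$.

Assign to each ordering $\pi$ the rule used at the end of the history $(\{\pi_K\},\dots,\{\pi_1\})$. By Lemma 1, its reset maps $N_{\pi[i]}(X)$ onto $N_{\pi[i]}(X')$ for every $i$, for all $X'$ in an open dense subset of $\mathcal U_X$.

Suppose that four orderings assigned to one rule share their first $i$ entries, where $i\ge0$, and have distinct next entries. Let $S$ be the set of shared entries and $T$ the set of the four next entries. Fix $X$. The quadruples
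$$\mathcal Q(X')=\big(N_{S\cup\{j\}}(X')\big)_{j\in T}$$
are isomorphic to $\mathcal Q(X)$ for all $X'$ in a nonempty open set. Choose $X'$ and $X''$ in this set that differ only in block $T$ and have different ratios $x_T/y_T$.

The isomorphic quadruples $\mathcal Q(X')$ and $\mathcal Q(X'')$ have identical summands in every block other than $T$. By the Krull–Schmidt theorem, the decomposition of a finite-dimensional tuple of subspaces into indecomposables is unique up to isomorphism and order [12]. We may therefore cancel the common summands, so the summands in block $T$ are isomorphic. Since $S\cap T=\emptyset$, these are the quadruples of lines from (7). Their cross-ratios differ, a contradiction.

Thus, among the orderings assigned to one rule, each prefix has at most three possible next entries. The last two positions allow at most two choices and one choice. A rule therefore receives at most $2\cdot3^{K-2}$ of the $K!$ orderings. ∎

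## Appendix F: Proof of Lemma 3

We work with covectors. Let $E_j$ be the span of the two components of $\varepsilon_j$. The spaces $E_1,\dots,E_K$ and the span of the components of $\omega$ form a direct sum. By (6), the annihilator of $N_{\{i,j_s\}}$ is
$$U_s=E_i\oplus E_{j_s}\oplus\operatorname{span}(\ell_i,\ell_{j_s}).$$
Any three of the $\ell_j$ are independent, by general position. Hence
$$\begin{aligned}W&:=U_1\cap U_2=E_i\oplus\operatorname{span}(\ell_i),\\ V_s&:=U_s\cap\sum_{t\ne s}U_t=E_i\oplus\operatorname{span}(\ell_i,\ell_{j_s}).\end{aligned}$$
The spaces $V_s/W$ are four distinct lines in the plane $(V_1+V_2)/W\cong\mathbb R^3/\mathbb R\tilde q_i$, spanned by the classes of the $\tilde q_{j_s}$. On this plane, $\det(\tilde q_i,\cdot,\cdot)$ is an area form. The cross-ratio of the four lines is therefore (8).

A matrix as in the lemma induces a linear isomorphism of covectors taking each $U_s(X')$ onto $U_s(X)$. It respects sums, intersections and quotients, so it preserves this cross-ratio. The last assertion follows from $N_{\{i,j\}}=N_i\cap N_j$. ∎

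## Appendix G: Proof of Theorem 5

*Lower bound.* For $i\ne j$, say that a rule *serves* $(i,j)$ if it is used at the end of the history $(\{j\},\{i\})$. Fix a rule and a state $X$. By Lemma 1, there is a nonempty open set of states $X'$ for which $L(X,X')$ carries both $N_{\{i\}}$ and $N_{\{i,j\}}$ from $X$ to $X'$, for every pair $(i,j)$ that the rule serves.

No function (8) is constant on this open set. Lemma 3 therefore gives two restrictions:

- for a fixed $i$, the rule serves at most three pairs $(i,j)$;
- the pairs it serves have at most four different first entries.

Every ordered pair is served by some rule. By the first restriction, each $i$ occurs as a first entry for at least $\lceil(K-1)/3\rceil$ rules. By the second,
$$4\,\nu(K)\ge K\lceil(K-1)/3\rceil.$$
This is the lower bound in (9).

Restricting the features to an open set preserves Assumptions 1–3, since the dynamics does not move them. The same argument then proves (ii). If the rule depends only on $S_n$, one rule serves all $K-1$ pairs with first entry $i$. The first restriction gives $K\le4$, which proves (iii).

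*Upper bound.* For $K\le3$, complete $\ell_1,\dots,\ell_K$ to a basis of the linear forms in $\omega$, and use this basis in place of $\omega$ in (4). Every $N_j$ is then constant, so $\nu(K)=1$.

Let $K\ge4$, and let $B=\{b_1,b_2,b_3,b_4\}\subset[K]$. Write
$$\tilde q_{b_4}=\beta_1\tilde q_{b_1}+\beta_2\tilde q_{b_2}+\beta_3\tilde q_{b_3}.$$
By general position, the $\beta_s$ are smooth and nonzero on $\mathcal M$. In (4), replace $\omega$ by the coordinates $w_s=\beta_s\ell_{b_s}$, $s=1,2,3$. This defines a smooth affine atlas in which $\ell_{b_4}=w_1+w_2+w_3$. By (6), $N_S$ is constant in this atlas whenever $S\subset B$ or $|S|\ge3$.

Take $C(K)$ such sets $B$ covering all pairs. At each step, use the atlas of a set containing the first two entries of the recency order. Every $S[a,n]$ is then either contained in $B$ or of size at least three. Lemma 2 applies, which proves the upper bound and (i). In particular, $\nu(4)=1$.

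*Equality.* Mills [15] proved that $C(K)=\lceil\frac K4\lceil\frac{K-1}3\rceil\rceil$ for all $K\ge4$ other than $7,9,10,19$. ∎

## Appendix H: Proof of Proposition 1

Let dots denote derivatives at $t=0$, and let $\Gamma$ be the derivative of $L(X,X_t)$. The five restricted maps in the proposition vanish at $t=0$. Their derivatives are
$$\big((\dot H_j+H_j\Gamma)|_{N_j(X)}\big)_{j\le5},\tag{11}$$
where $\dot H_j$ depends only on $X$ and $v$. As $\Gamma$ ranges over all matrices, (11) ranges over an affine subspace of a finite-dimensional space. It suffices to show that this affine subspace does not contain zero. Its distance from zero, in the maximum of the five operator norms, then serves as $\kappa$.

Suppose that (11) vanishes for some $\Gamma$. Pass to the coordinates (4), and drop the invertible output factor $R^\top$ in (5). The first operation replaces $\Gamma$ by another matrix $\Gamma'$, and neither affects the vanishing. The third row of the $j$-th map then annihilates $N_j(X)$, so
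$$\dot\ell_j+\ell_j\Gamma'\in E_j\oplus\operatorname{span}(\ell_j).$$
Taking the $\omega$-components gives scalars $\gamma_j$ with
$$\dot{\tilde q}_j=\gamma_j\tilde q_j-\Gamma_0\tilde q_j,$$
where $\Gamma_0$ is the transpose of the $(\omega,\omega)$ block of $\Gamma'$. Consequently,
$$\frac d{dt}\log\big|[a\,b\,c]\big|=\gamma_a+\gamma_b+\gamma_c-\operatorname{tr}\Gamma_0.$$
The numerator and denominator of (8) each contain two determinants, with the same indices overall. All terms cancel, so $d\chi(X)v=0$. This contradicts the hypothesis. ∎

## Appendix I: Proof of Proposition 2

The vector $\tau(X)$ corresponds to the $\omega$ for which $\omega_0+\omega_1x+\omega_2y$ is the signed distance from $(x,y)$ to the line through features $i$ and $j$. Exchanging $i$ and $j$ changes only its sign. Hence the resets for both $(i,j)$ and $(j,i)$ map $\tau(X)$ to $\tau(X')$. Also,
$$H_i\tau=H_j\tau=0,\qquad F(X,u)\tau(X)=\tau(f_u(X)).$$

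Consider $J=\tau^\top P^{-1}\tau$, with $\tau$ evaluated at the current estimate. By (1), an update and its reset leave $J$ unchanged. Propagation does not increase $J$, because
$$(FPF^\top+G\Sigma G^\top)^{-1}\preceq F^{-\top}P^{-1}F^{-1}.$$
Thus the final value of $J$ is at most its value before the update at step $a$.

Let $\lambda^\top$ be the covector $w_3$ at the final estimate. Since $\lambda^\top\tau=1$, the Cauchy–Schwarz inequality gives $(\lambda^\top P_{n|n}\lambda)\,J\ge1$. ∎
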